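\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Blind separation of Gaussian speckle\\ and imaging beyond the memory range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent component analysis cannot separate the fields of linear scatterers in the speckle regime, because these fields are Gaussian. We show that a weak, short-ranged memory effect can take the place of non-Gaussianity. Call two points of a planar object linked when their fields are correlated. For a translation-invariant memory effect and an unknown injective mixing operator, the covariance of the data determines each linked cluster up to translation. It separates all the fields if and only if no two clusters are translates of each other. This holds for finite sets and for bounded open sets of any size.

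We then count the independent speckle grains that are needed. Consider noiseless data from an object filling a square of $N$ pixels, with memory range $\ell$ and correlation at least $\mu$ between adjacent pixels. A polynomial-time algorithm separates the field of each pixel, to any fixed mean square accuracy, from $N$ unknown linearly independent illuminations and $O(\ell^2\mu^{-2}N\log^2N)$ grains. For weak nearest-neighbor memory, every method needs order $\mu^{-2}N\log N$ grains. Finally, we recover unknown linked sets of pixels exactly up to translation, with high probability, both in the Gaussian model with enough grains and behind one realization of a sufficiently distant stack of smooth paraxial phase screens with finite-range dependence.
\end{abstract}

\section{Introduction}

This article addresses a problem left open by Bartels, Pinaud and Varughese \cite{BPV} and by Bartels and Pinaud \cite{BP}. These authors image through a scattering medium in two steps. They extract the Green's functions of the individual scatterers from the reflection matrix by Blind Source Separation (BSS), and then compare neighboring Green's functions to find relative positions. The first step uses Independent Component Analysis (ICA), which allows at most one Gaussian source \cite{Comon}. With linear scattering in the speckle regime, all incoming and outgoing fields are Gaussian. For this reason \cite{BPV} turns to second harmonic generation and lists Gaussian fields as a subject for further work, while \cite{BP} treats linear scattering only in a geometrical optics regime.

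The second step rests on the memory effect \cite{Feng}: nearby points produce correlated speckle patterns, up to a shift. Our starting point is that this effect can also perform the first step. The correlations between sources, which are an error term in the analysis of \cite{BP}, are the only information we use. We have three aims.

The first is to decide when separation is possible. Suppose that the memory effect is translation invariant and the mixing operator injective, and group the points of the object into clusters connected by nonzero correlations. Theorem \ref{th:sep} shows that the covariance of the data separates the fields exactly when no two clusters are translates of each other. For independent sources the clusters are single points, and this is the classical rule of at most one Gaussian source. At the other extreme, a bounded connected open set is a single cluster, however short the memory range. Under stationary band-limited illumination, the modulus of a continuous nonvanishing reflectivity on such a set is then determined up to a translation (Corollary \ref{cor:im}).

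The second aim is to find how many speckle grains must be recorded. The delicate case is an extended object, whose interior points all look alike to the memory effect. Information has to be carried from the boundary across many memory ranges, and errors accumulate on the way. We show that this costs only logarithms. In the noiseless Gaussian model with a fixed finite memory range, $O(\mu^{-2}N\log^2N)$ grains suffice in polynomial time for an object filling a square of $N$ pixels, where $\mu$ is the correlation between adjacent pixels (Theorem \ref{th:up}). For weak nearest-neighbor memory, order $\mu^{-2}N\log N$ grains are necessary (Theorem \ref{th:low}).

The third aim is to recover unknown supports, and to verify the assumptions in a model of wave propagation. Theorem \ref{th:stab} gives a deterministic condition for the exact recovery, up to translation, of a linked set of pixels. We verify it for Gaussian speckle and for a distant stack of smooth phase screens with finite-range dependence. The latter result makes no Gaussian approximation and needs no ballistic light.

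Several lines of work are related. Gaussian sources can be separated when they have different spectra \cite{SOBI}, variance profiles \cite{PC} or cyclic frequencies \cite{AXMH}, and lagged covariances were applied to correlated sources in \cite{Bedini}. We also use cyclic covariances. In our sampling model, however, every source taken alone is the same white noise, and the informative source covariances are nilpotent rather than diagonal.

In optics, speckle autocorrelation \cite{Katz} and the matrix method of \cite{WSK} work within one memory range. The authors of \cite{WSK} point to the difficulty of going further when the isoplanatic patches overlap on the camera, which they do completely in our model. Larger fields of view have been reached with the distortion matrix \cite{Badon}, local intensity correlations \cite{Alterman}, nonnegative factorization of fluorescence data \cite{Zhu}, fitting of multiple screens \cite{Kang}, and dictionary learning from many sparse scenes \cite{Moscoso}. To our knowledge, neither a separability criterion nor nearly matching bounds on the number of grains were known for the problem studied here.

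Our proofs borrow several ideas. Regression between shifted data is the principle of ESPRIT \cite{RK}. Abbe et al.\ \cite{Abbe} averaged matrix products over unpredictable paths \cite{BPP,HM} to synchronize group elements on grids. Their edges carry independent noises. Here the same two noisy matrices are reused on all edges, and controlling this dependence is the main technical step (Lemma \ref{lem:wick}). The lower bound is a van Trees argument \cite{GL} with the logarithmic test functions familiar from Mermin--Wagner theorems \cite{Mermin,Abbe}.

Section \ref{sec:bss} presents the separation problem and the main theorems. Section \ref{sec:im} applies them to imaging and describes the procedure for extended objects. The theorems are proved in the appendices.

\section{Blind source separation}\label{sec:bss}

\paragraph{Notation.} The inner product is $(f,f')=f^*f'$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm, and $A^{-*}=(A^{-1})^*$. The canonical bases of $\C^\Lambda$ and $\R^2$ are $(e_x)_{x\in\Lambda}$ and $(\be_1,\be_2)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $c>0$ is a small absolute constant. Gaussian vectors are centered, complex and circular. Costs are counted in standard operations of linear algebra.

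\subsection{Generalities}

The support of the object is a nonempty set $\Lambda\subset\R^2$ of one of two types. Either it is finite and $\nu$ is the counting measure, or it is bounded and open and $\nu$ is the Lebesgue measure. The source attached to $x\in\Lambda$, observed at the camera point $u\in\R^2$, is
\begin{equation}\label{sources}
s_x(u)=e^{-iu\cdot x}g(u,x),\qquad \E\{g(u,x)\overline{g(u,x')}\}=m(x-x').
\end{equation}
Here $g(u,\cdot)$ is a Gaussian field. The \emph{memory function} $m$ is continuous and positive definite, with $m(0)=1$. The data are
$$y(u)=As(u),$$
where $A$ is a bounded injective operator from $L^2(\Lambda,\nu)$ to a fixed Hilbert space. All of $\Lambda$, $m$ and $A$ are unknown.

For $h\in\R^2$, let $S_h$ be the truncated shift on $L^2(\Lambda)$, given by $(S_hf)(x)=f(x-h)$ with $f$ extended by zero. It is a partial isometry, and $S_h^*=S_{-h}$. The covariances of $s(u)$ and $y(u)$ are
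\begin{equation}\label{cov}
M_u=\int e^{-iu\cdot h}m(h)S_h\,d\nu(h),\qquad C(u)=AM_uA^*.
\end{equation}

Two points $x,x'\in\Lambda$ are \emph{linked} if $m(x-x')\neq0$. The \emph{clusters} are the classes of points joined by finite chains of links. There are finitely many, because $\Lambda$ is bounded and $m\ne0$ near the origin. They are open when $\Lambda$ is open.

\subsection{Separability result}

In the next statement, sets are compared up to $\nu$-null sets.

\begin{theorem}\label{th:sep}
Let $(\Lambda,m,A)$ and $(\Lambda',m',A')$ be two models of the same type, with $C(u)=C'(u)$ for all $u$ in a nonempty open set.
\begin{enumerate}
\item[(i)] The clusters of $\Lambda$ and $\Lambda'$ can be matched so that $\Lambda'_j=\Lambda_j+b_j$ for some $b_j\in\R^2$.
\item[(ii)] If no two clusters of $\Lambda$ are translates of each other, then $A=A'T$, where
$$(Tf)(x+b_j)=\theta(x)f(x)\quad\text{for } x\in\Lambda_j,\qquad |\theta|=1.$$
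If moreover $m,m'\ge0$, then $\theta$ is constant on each cluster.
\end{enumerate}
Conversely, if two clusters of $\Lambda$ are translates of each other, there is a unitary $T$ mixing them with equal weights such that $ATs(u)$ and $As(u)$ have the same law for every $u$.
\end{theorem}

For finite $\Lambda$, part (ii) says that the columns $a_x=Ae_x$ are determined up to their order and to phases, which are the usual indeterminacies of BSS. No minimal distance between scatterers is required.

\subsection{Error estimate}

In the quantitative results, $\Lambda\subset\Z^2$ has $N\ge2$ points and the aperture is $[-\pi,\pi)^2$, so that a pixel is one diffraction-limited resolution cell. Restricting to the range of $A$, we take $A$ to be an invertible $N\times N$ matrix. The error of an estimate $\hat a_x$ of $a_x$ is
$$\err_x=\min\Big\{1,\ \min_{|\theta|=1}\|A^{-1}\hat a_x-\theta e_x\|\Big\}.$$
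It measures the contamination by all the other sources together.

Fix an integer $\ell\ge1$. Suppose we are given matrices $\hat C_h$ for $h\in\Z^2$, $|h|_\infty\le\ell$, with $\hat C_0$ Hermitian, that approximate the Fourier coefficients of $C(u)$. Their accuracy is
\begin{equation}\label{eta}
\eta=\max_{|h|_\infty\le\ell}\|A^{-1}\hat C_hA^{-*}-m(h)S_h\|.
\end{equation}

For $0<\mu\le1$, a \emph{$\mu$-walk} is a finite sequence in $\Lambda$ whose steps $h$ satisfy $0<|h|_\infty\le\ell$ and $|m(h)|\ge\mu$. The set $\Lambda$ is \emph{$\mu$-connected} if any two points are joined by such a walk. A \emph{signature} of $x$ is a $\mu$-walk that ends at $x$ and has no other translate in $\Lambda$. The \emph{signature length} is the least $D$ such that every point has a signature with at most $D$ steps.

For a $\mu$-connected set, $D$ is at most twice the graph diameter. Indeed, the difference between the lexicographically largest and smallest points occurs only once, so any walk through both is a signature. If no step occurs at two places in $\Lambda$, then $D=1$.

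\begin{theorem}\label{th:stab}
Let $\Lambda\subset\Z^2$ be $\mu$-connected, with signature length at most $D$. There is an algorithm with inputs $(\hat C_h)$, $\mu$ and $D$ which, whenever $\eta\le c\mu/D$, returns $\Lambda$ exactly up to a translation, together with vectors $\hat a_x$ such that
$$\max_{x\in\Lambda}\err_x\lesssim D\eta/\mu.$$
Its cost is polynomial in $N$, $\ell$, $D$ and $d^D$, where $d$ is the largest number of other points of $\Lambda$ within $|\cdot|_\infty$-distance $\ell$ of a given one. A variant has cost polynomial in $N$ and $\ell$ alone, and satisfies the same statement with $D$ replaced by $N$.
\end{theorem}

The theorem is deterministic. Measurement noise and model errors enter only through $\eta$.

\subsection{Optimality result}

We now specify the sampling. In the \emph{speckle model}, $m(h)=0$ for $h\in\Z^2$ with $|h|_\infty>\ell$, and $y(u)$ is observed without noise at the $n=q^2$ points of $(2\pi/q)\Z^2\cap[-\pi,\pi)^2$, where $q\ge8\ell$. The fields $g(u,\cdot)$ at these points are independent. Thus $n$ is the number of speckle grains in one realization of the medium. We write $M=M_0=(m(x-x'))_{x,x'\in\Lambda}$.

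In this model $\eta$ is of order $\sqrt{N/n}$ for fixed $\ell$; see Section \ref{sec:speckle}. A full square has signature length of order $\sqrt N$, so Theorem \ref{th:stab} asks for about $N^2/\mu^2$ grains. Our main quantitative result reduces this to nearly $N/\mu^2$.

\begin{theorem}\label{th:up}
Consider the speckle model with $\Lambda=\{0,\dots,P-1\}^2$, $N=P^2\ge4$, and $|m(\be_1)|,|m(\be_2)|\ge\mu>0$. The procedure of Section \ref{sec:proc} uses only the data, $P$ and $\ell$, and has cost polynomial in $N$ and $n$. For every invertible $A$ and every $x\in\Lambda$, it satisfies
$$\E\{\err_x^2\}\lesssim\frac{\ell^2N\log^2N}{\mu^2n}.$$
\end{theorem}

The next theorem limits all estimators, even those that know $\Lambda$ and $m$. Set
$$\kappa=\max_{x\in\Lambda}\sum_{x'\in\Lambda\setminus\{x\}}|m(x-x')|^2,\qquad \kappa_2=\sum_{h\in\Z^2}|h|^2|m(h)|^2.$$

\begin{theorem}\label{th:low}
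Consider the speckle model with $M\ge I/2$. For every $x\in\Lambda$ and every estimator of $a_x$,
$$\sup_{A\ \mathrm{unitary}}\E\{\err_x^2\}\ge\min\Big\{\frac14,\frac{N-1}{32\kappa n}\Big\}.$$
If $\Lambda=\{0,\dots,P-1\}^2$ and $x$ is at distance at least $P/4$ from $\Z^2\setminus\Lambda$, then also
$$\sup_{A\ \mathrm{unitary}}\E\{\err_x^2\}\gtrsim\min\Big\{1,\frac{N\log N}{\kappa_2n}\Big\}.$$
\end{theorem}

Suppose for instance that only adjacent pixels are correlated, with $m(\pm\be_i)=\mu\le1/8$. Then $\ell=1$, $M\ge I/2$ and $\kappa_2=4\mu^2$. There is no isoplanatic patch in the usual sense, since even neighboring fields are almost uncorrelated. Still, the square can be separated, and the number of grains needed for a fixed small error lies between the orders $\mu^{-2}N\log N$ and $\mu^{-2}N\log^2N$.

\section{Applications to imaging}\label{sec:im}

\subsection{Measurement setting}

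We use the holographic setting of \cite{BP}, with linear scattering. An illumination labeled by $\omega$ produces an unknown field $W_\omega$ on the sample plane. The reflectivity $V$ is nonzero exactly on $\Lambda$, and the camera lies in a pupil plane. The reflection matrix is
$$\mathcal R(u,\omega)=\int_\Lambda\mathcal G(u;x)V(x)W_\omega(x)\,d\nu(x).$$
In suitable units the free Green's function is $e^{-iu\cdot x}$, and we model $\mathcal G(u;x)$ by the source $s_x(u)$ in (\ref{sources}). The rows of $\mathcal R$ are then $y(u)=As(u)$, with
$$(Af)(\omega)=\int_\Lambda V(x)W_\omega(x)f(x)\,d\nu(x).$$
For $N$ pixels, $A$ is injective as soon as $N$ of the illuminations are linearly independent on $\Lambda$.

For an open set $\Lambda$, let $\omega$ range over a probability space. Assume that $W$ is stationary and that its covariance $\Gamma(x-x')=\E_\omega\{\overline{W_\omega(x)}W_\omega(x')\}$ is the Fourier transform of a compactly supported probability density. In $C(u)$, the illuminations are held fixed and the average is over the outgoing field.

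\begin{corollary}\label{cor:im}
Consider two such experiments, with bounded open supports $\Lambda,\Lambda'$ on which $V,V'$ are bounded, continuous and nonvanishing. Suppose that $\Lambda$ is a single cluster, for example a connected set, and that $C=C'$ on a nonempty open set. Then $|V'(\cdot+b)|=|V|$ almost everywhere for some $b\in\R^2$. If moreover $m,m'\ge0$ and $\Gamma=\Gamma'$, then $V'(\cdot+b)=e^{i\varphi}V$ almost everywhere for a constant $\varphi$.
\end{corollary}

\begin{proof}
If $Af=0$, the Fourier transform of $Vf$ vanishes on a set of positive measure. It is analytic, so $f=0$. Hence $A$ is injective, and so is $A'$. Theorem \ref{th:sep} gives $A^*A=T^*A'^*A'T$, that is, almost everywhere,
$$\overline{V(x)}\,\Gamma(x-x')V(x')=\overline{\theta(x)V'(x+b)}\,\Gamma'(x-x')\,\theta(x')V'(x'+b).$$
The moduli of both sides are continuous for $x,x'\in\Lambda\cap(\Lambda'-b)$, and setting $x'=x$ proves the first claim. For the second, $\theta$ is constant and the analytic function $\Gamma$ is nonzero almost everywhere, so both cancel.
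\end{proof}

\subsection{Separability in the speckle regime}\label{sec:speckle}

We use a standard consequence of Bernstein's inequality and a net argument \cite[Sections 2.8 and 4.4]{Ver}. Let $(\alpha_i,\beta_i)_{i\le n}$ be independent pairs of Gaussian vectors in $\C^N$, each vector having covariance at most $\lambda I$. For $t\ge N$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{bern}
\Big\|\frac1n\sum_i\big(\alpha_i\beta_i^*-\E\{\alpha_i\beta_i^*\}\big)\Big\|\lesssim\lambda\Big(\sqrt{t/n}+t/n\Big).
\end{equation}

In the speckle model, set $\hat C_h=n^{-1}\sum_ue^{iu\cdot h}y(u)y(u)^*$. Its mean is $m(h)AS_hA^*$ for $|h|_\infty\le\ell$, by (\ref{cov}) and because $q>2\ell$. Each $M_u$ is unitarily equivalent to $M$. Hence (\ref{bern}) and a union bound give, for $n\ge N+\log\ell$,
$$\eta\lesssim\|M\|\sqrt{(N+\log\ell)/n}$$
with probability at least $1-2e^{-N}$. With this probability, Theorem \ref{th:stab} recovers a $\mu$-connected support exactly, up to translation, once $n$ exceeds a constant times $\|M\|^2D^2(N+\log\ell)/\mu^2$.

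Suppose that $D$ and $\|M\|$ are bounded, $M\ge I/2$, $\kappa\lesssim\mu^2$ and $\log\ell\le N$. The squared error is then $O(N/(\mu^2n))$, which is the order of the first lower bound in Theorem \ref{th:low}.

\subsection{Separability behind a stack of phase screens}

Place screens with transmissions $t_1,\dots,t_{n_s}$ at distances $0<z_1<\dots<z_{n_s}$ from the sample, with the wavenumber absorbed in $z$. The $t_j$ are independent stationary random fields on $\R^2$ with $|t_j|=1$. We assume that they have a finite range of dependence and are smooth, with a deterministic bound on each derivative. Their strength is arbitrary. In particular $\E\{t_j\}=0$ is allowed, in which case there is no ballistic field.

Let $\mathcal P_z=e^{iz\Delta/2}$ be the Fresnel propagator. By reciprocity, and up to a phase that depends only on $u$,
$$\mathcal G(u;\cdot)=\mathcal P_{z_1}t_1\mathcal P_{z_2-z_1}t_2\cdots\mathcal P_{z_{n_s}-z_{n_s-1}}t_{n_s}\,e^{-iu\cdot(\cdot)}.$$
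Take $s_x(u)=\mathcal G(u;x)$ for $x\in\Lambda\subset\Z^2$, and
$$\hat C_h=\frac1{(2\pi)^2}\int_{[-\pi,\pi)^2}e^{iu\cdot h}y(u)y(u)^*du.$$

\begin{theorem}\label{th:screens}
With $m(h)=\prod_j\E\{t_j(h)\overline{t_j(0)}\}$, we have $\E\{\eta^2\}\le K_*\ell^2N^2/z_1^2$, where $K_*$ depends only on the number of screens and their laws. Consequently, if $\Lambda$ is $\mu$-connected with signature length at most $D$, one realization of the medium yields $\Lambda$ exactly up to translation, except with probability
$$O\big(K_*\ell^2N^2D^2/(\mu^2z_1^2)\big).$$
\end{theorem}

The aperture is fixed, and the algorithm knows neither the number of screens nor their positions. The bound improves with distance because the grains on the camera become finer.

\subsection{Imaging procedure}\label{sec:proc}

We describe the procedure of Theorem \ref{th:up}. Fix $x\in\Lambda$. After reflecting the axes and translating, we may assume that $0$ is a corner of the square farthest from $x$. Then $x=(k_1,k_2)$ with
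\begin{equation}\label{kk}
(P-1)/2\le k_1,k_2\le P-1.
\end{equation}

\paragraph{The image plane.} Compute $\check y(r)=q^{-1}\sum_ue^{iu\cdot r}y(u)$ for $r\in(\Z/q\Z)^2$. In the grid $4\ell\,\{0,\dots,\lfloor q/(4\ell)\rfloor-1\}^2$, choose two disjoint sets $G$ and $G'$ of the same size $n'\gtrsim n/\ell^2$. For $h\in\{0,\be_1,\be_2\}$, put
$$\hat C_h=\frac1{n'}\sum_{r\in G}\check y(r+h)\check y(r)^*,$$
and define $\hat C'_h$ in the same way with $G'$.

\paragraph{The corner.} Let $R_i$ be the matrix $\hat C_0^{-1/2}\hat C_{\be_i}\hat C_0^{-1/2}$ divided by its norm. Let $b$ be a unit eigenvector for the least eigenvalue of $R_1R_1^*+R_2R_2^*$, and set $\hat a_0=\hat C_0^{1/2}b$. This works because the corner is the only pixel with no neighbor to its left or below it.

\paragraph{Propagation.} The regression matrices $X_i=\hat C'_{\be_i}(\hat C'_0)^{-1}$ approximate $m(\be_i)AS_{\be_i}A^{-1}$, so they move a column of $A$ by one pixel. Along a single path the errors would accumulate. We therefore average over a random path, constructed after \cite{HM} and folded at its midpoint as in \cite{Abbe}.

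Let $L=k_1+k_2$ and $J=\lceil\log_2L\rceil$, and let $\sigma_{j,i}$ be independent uniform signs. For $t=0,\dots,L$, define
\begin{equation}\label{path}
\begin{gathered}
\psi(t)=\frac1{3J}\sum_{j=0}^{J-1}\sum_{t'=0}^{t-1}\sigma_{j,\lfloor t'/2^j\rfloor},\qquad f(t)=\frac{k_1t}{L}+\psi(\min\{t,L-t\}),\\
\gamma(t)=\big(\lfloor f(t)\rfloor,\ t-\lfloor f(t)\rfloor\big).
\end{gathered}
\end{equation}
By (\ref{kk}) we have $k_1/L\in[1/3,2/3]$, so the increments of $f$ lie in $[0,1]$. Thus $\gamma$ goes from $0$ to $x$ by steps $\be_{i_1},\dots,\be_{i_L}$. Set
$$F(X_1,X_2)=\E_\gamma\{X_{i_L}\cdots X_{i_1}\},\qquad \tilde a=F(X_1,X_2)\hat a_0,\qquad \hat a_x=\frac{\tilde a}{\|\hat C_0^{-1/2}\tilde a\|}.$$
The average is computed exactly in polynomial time (Lemma \ref{lem:path}). If an inverse or a quotient is undefined, the procedure returns $0$.

\paragraph{Fields and image.} Suppose that $\err_x<1$ and that the accuracy $\eta$ of the $\hat C_h$ is small. Then $\hat a_x^*\hat C_0^{-1}y(u)=w^*s(u)$, where $w$ is within $O(\err_x+\eta)$ of a unimodular multiple of $e_x$. This is the separated Green's function. Moreover $\|\hat a_x\|$ differs by at most $\|A\|\err_x$ from
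$$\|a_x\|=|V(x)|\Big(\sum_\omega|W_\omega(x)|^2\Big)^{1/2},$$
which is the wide-field image of the object.

Replacing $A$ by another invertible matrix conjugates the $R_i$ by a unitary matrix and the $X_i$ by the change of basis. It leaves $A^{-1}\hat a_x$ unchanged up to a phase whenever the least eigenvalue above is simple. Likewise, $\eta$ depends only on the sources in all our constructions. The upper bounds therefore remain valid when the illuminations cross the same medium as the outgoing field.

\section{Conclusion}

Under a translation-invariant memory effect and injective mixing, Gaussian speckle fields can be separated unless two clusters are translates of each other. For a square field of view and a fixed finite memory range, the number of grains needed in the speckle model is nearly linear in the number of pixels.

Several questions remain. A factor $\log N$ lies between Theorems \ref{th:up} and \ref{th:low} for nearest-neighbor memory. The nearly linear bound is proved for a square support and noiseless data. For arbitrary $\mu$-connected supports, and for phase screens, our bounds are polynomial but presumably not optimal. We have no stability estimate in the continuum, and we have not tested the procedures numerically.

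\appendix

\section{Proof of Theorem \ref{th:sep}}

We first recover the shifts up to a unitary map, and then build the position operator from them.

\subsection{Preliminaries}

The matrix elements of $h\mapsto m(h)AS_hA^*$ are finitely supported if $\Lambda$ is finite. They are continuous and compactly supported if $\Lambda$ is open. By (\ref{cov}), those of $C(u)$ are analytic. Hence $C=C'$ everywhere, and Fourier inversion gives
\begin{equation}\label{coef}
m(h)AS_hA^*=m'(h)A'S'_hA'^*\qquad\text{for all }h.
\end{equation}
At $h=0$ this reads $AA^*=A'A'^*$. Since $A^*$ and $A'^*$ have dense ranges, the relation $TA^*=A'^*$ defines a unitary $T:L^2(\Lambda)\to L^2(\Lambda')$, and $A=A'T$. Canceling $A'$ and $A'^*$ in (\ref{coef}) gives $m(h)TS_hT^*=m'(h)S'_h$.

The set $\mathcal L=\{h:m(h)S_h\ne0\}$ of differences of linked points is therefore the same in both models. A nonzero partial isometry has norm one, so
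\begin{equation}\label{inter}
TS_hT^*=\omega_hS_h',\qquad \omega_h=m'(h)/m(h),\qquad|\omega_h|=1\qquad(h\in\mathcal L).
\end{equation}

\subsection{The position operator}

For a word $w=(h_1,\dots,h_p)$ with letters in $\mathcal L$, let $S_w=S_{h_p}\cdots S_{h_1}$. Then $S_w^*S_w$ is the multiplication by the indicator of
$$\Lambda_w=\{x:\ x,\ x+h_1,\ \dots,\ x+h_1+\dots+h_p\in\Lambda\}.$$
The phases in (\ref{inter}) cancel in this product, so $T$ conjugates it to its primed counterpart.

Call the projection onto the closed span of the ranges of a family of projections their \emph{join}. Unitary conjugation preserves joins. For indicators of open sets, or of subsets of a finite set, the join is the indicator of the union.

Let $\Lambda(x)$ be the cluster of $x$, and let $Q_k$ be the join of the $S_w^*S_w$ over the words with sum $k$. Then $Q_k$ is the indicator of $\{x:x+k\in\Lambda(x)\}$, and $TQ_kT^*=Q'_k$.

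Define $\xi(x)\in\R^2$ by $\xi_i(x)=x_i-\inf_{x'\in\Lambda(x)}x'_i$. We have $\xi_i(x)>t$ if and only if $x+k\in\Lambda(x)$ for some $k$ with $k_i<-t$. The spectral projection of the multiplication operator $\xi_i$ on $(t,\infty)$ is thus the join of the $Q_k$ with $k_i<-t$. It follows that
\begin{equation}\label{pos}
T\xi_iT^*=\xi_i',\qquad i=1,2.
\end{equation}

\subsection{Conclusion}

The \emph{shape} of a cluster is its image under $\xi$, which is a translate of it. For real $\phi\in C_c(\R^2)$, the weak integral $\int\phi(\xi+k)Q_k\,d\nu(k)$ acts on a cluster of shape $\Omega$ as the scalar $\int_\Omega\phi\,d\nu$. By (\ref{pos}), $T$ conjugates it to the primed operator.

Only finitely many shapes occur in the two models, so we can choose $\phi$ to give different scalars to different shapes. The eigenspace of the shape $\Omega$ is identified through $\xi$ with $L^2(\Omega;\C^p)$, where $p$ is the number of clusters of that shape. Hence $T$ maps $L^2(\Omega;\C^p)$ unitarily onto $L^2(\Omega;\C^{p'})$. By (\ref{pos}) it commutes with multiplication by the coordinates, and so by all bounded measurable functions. It is therefore the multiplication by a matrix function that is unitary almost everywhere. This gives $p=p'$, which is (i). When every $p$ equals one, it gives the form of $T$ in (ii).

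If $m,m'\ge0$, then $\omega_h=1$. By (\ref{inter}) and Fubini's theorem, $\theta(x)=\theta(x')$ for almost all linked pairs. This settles the finite case. In the open case, the linked pairs form an open set containing the diagonal. Hence $\theta$ agrees almost everywhere with a locally constant function that takes equal values at linked points, and it is constant on clusters.

For the converse, $M_u$ is block diagonal over the clusters, and its kernel depends only on $x-x'$. If $\Lambda_2=\Lambda_1+b$, the two blocks coincide once $L^2(\Lambda_2)$ is identified with $L^2(\Lambda_1)$. Let $T$ be the rotation by $\pi/4$ of these two components, and the identity elsewhere. It commutes with every $M_u$, so the Gaussian vectors $Ts(u)$ and $s(u)$ have the same law. \qed

\section{Proof of Theorem \ref{th:stab}}

\subsection{Preliminaries}\label{app:white}

Let $\Sigma=A^{-1}\hat C_0A^{-*}$, so that $\|\Sigma-I\|\le\eta$, and let $B=\hat C_0^{-1/2}A$. Since $B^*B=\Sigma^{-1}$, the polar decomposition reads $B=U\Sigma^{-1/2}$ with $U$ unitary. Thus
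\begin{equation}\label{white}
B=U+O(\eta),\qquad B^{-1}=U^*+O(\eta),
\end{equation}
and $\tilde C_h:=\hat C_0^{-1/2}\hat C_h\hat C_0^{-1/2}=m(h)US_hU^*+O(\eta)$.

Retain the steps $h\ne0$ with $\|\tilde C_h\|\ge3\mu/4$. When $\eta\le c\mu$, every step of a $\mu$-walk is retained, and every retained step has $S_h\ne0$ and $|m(h)|\ge\mu/2$. The contractions $R_h=\tilde C_h/\|\tilde C_h\|$ then satisfy
\begin{equation}\label{Rh}
\|R_h-\theta_hUS_hU^*\|\le\delta,\qquad|\theta_h|=1,\qquad\delta=O(\eta/\mu).
\end{equation}
By telescoping, for a word $w$ of length $p$, the product $R_w$ is within $p\delta$ of a unimodular multiple of $US_wU^*$. The singular values of $S_w$ are $0$ and $1$, and its rank is the number of translates of the walk that lie in $\Lambda$. If $p\delta<1/2$, this rank is the number of singular values of $R_w$ above $1/2$.

\subsection{Conclusion}

Enumerate the words of length at most $D$ with $S_w\ne0$, extending them one letter at a time. Each is realized by a walk in $\Lambda$, so there are at most $NDd^D$ of them.

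If $S_w$ has rank one, it equals $e_xe_{x'}^*$ for some $x,x'$. The leading left singular vector of $R_w$ is then within $O(D\delta)$ of a unimodular multiple of $Ue_x$. Every $x$ arises in this way, because it has a signature. For $c$ small, two of these vectors belong to the same $x$ exactly when their inner product has modulus above $1/2$. Keep one vector $b_x$ in each class.

For a retained $h$, we have $|(b_{x'},R_hb_x)|>1/2$ if and only if $x'=x+h$. Since $\Lambda$ is $\mu$-connected, these tests give all the positions up to a common translation. Set $\hat a_x=\hat C_0^{1/2}b_x$. Then $A^{-1}\hat a_x=B^{-1}b_x$, and (\ref{white}) gives the error bound.

For the variant, assume $\eta\le c\mu/N$, so that the rank test is valid up to length $3N$. Run a depth-first search in $\Z^2$ from the origin. Let $w$ be the word followed so far and $\mathcal W$ the set of visited points. From the current point $k$, move to $k+h\notin\mathcal W$ if $h$ is retained and $S_hS_w\ne0$. If there is no such $h$, return to the parent of $k$, using the adjoint of the matrix of the forward step.

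At all times a translate of $\mathcal W$ lies in $\Lambda$, so the search ends within $2N$ steps. Let $x+\mathcal W\subset\Lambda$ at the end. If $x+k+h\in\Lambda$ for some $k\in\mathcal W$ and some retained $h$ with $k+h\notin\mathcal W$, this move would have been accepted when it was tried. Hence $x+\mathcal W=\Lambda$ by connectedness, and $S_w$ has rank one. Appending to $w$ the path of the search tree to each point gives a word of rank one and length at most $3N$ for every point of $\Lambda$. We conclude as before. \qed

\section{Proof of Theorem \ref{th:up}}

We show that two independent paths rarely meet, deduce that $F$ is stable under white Gaussian perturbations, and reduce the regression error to such a perturbation. We write $S=(S_1,S_2)=(S_{\be_1},S_{\be_2})$.

\subsection{The random paths}

Let $\mathcal I$ be the number of edges shared by two independent copies $\gamma,\gamma'$ of (\ref{path}), and put $Q=6J(1+\log L)\lesssim\log^2N$.

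\begin{lemma}\label{lem:path}
If $0\le\lambda\le1/(6Q)$, then $\E\{(1+\lambda)^{\mathcal I}\}-1\lesssim\lambda Q$. Moreover, $F$ can be evaluated with a number of matrix operations polynomial in $N$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $\psi'$ and by the signs $\sigma_{j,i}$ with $i2^j<t$. These determine $\psi(0),\dots,\psi(t)$. Let $1\le p\le L-t$ and $j_p=\lfloor\log_2p\rfloor$. For each $j<j_p$, the interval $[t,t+p)$ contains a full block $[i2^j,(i+1)2^j)$. The sign of this block is independent of $\mathcal F_t$ and contributes $\pm2^j/(3J)$ to $\psi(t+p)$.

Choose one such block for each $j<j_p$, and condition on all other signs. Then $\psi(t+p)$ is uniform on $2^{j_p}>p/2$ values spaced by $2/(3J)$. An open interval of length $2$ contains at most $3J$ of them, so
$$\mathbb P\big(|\psi(t+p)-\psi'(t+p)|<1\ \big|\ \mathcal F_t\big)\le6J/p.$$

Let $\mathcal I_0$ count the times $1\le t\le L$ with $|\psi(t)-\psi'(t)|<1$. Conditioning successively and summing over $t_1<\dots<t_r$ gives $\E\binom{\mathcal I_0}{r}\le Q^r$. A shared edge starts at a vertex that both paths reach at the same time $t$. This forces $|\psi-\psi'|<1$ at $\min\{t,L-t\}$, and so $\mathcal I\le2(1+\mathcal I_0)$. With $1+\lambda'=(1+\lambda)^2$, we have $\lambda'\le3\lambda$ and
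$$\E\{(1+\lambda)^{\mathcal I}\}\le(1+\lambda')\sum_{r\ge0}(\lambda'Q)^r=1+O(\lambda Q).$$

For the evaluation, the state $\big(\psi(t),(\sigma_{j,\lfloor t/2^j\rfloor})_{j<J}\big)$ is a Markov chain with at most $(2JL+1)2^J$ values. For $t<\lfloor L/2\rfloor$, it determines the two steps $i_{t+1}$ and $i_{L-t}$. Let $F_t$ be the conditional mean of $X_{i_{L-t}}\cdots X_{i_{t+1}}$ given the state at time $t$. Then
$$F_t=X_{i_{L-t}}\,\E\{F_{t+1}\mid\text{state at time }t\}\,X_{i_{t+1}}.$$
At $t=\lfloor L/2\rfloor$ the product is empty, or is one factor determined by the state. This backward recursion computes $F=\E\{F_0\}$.
\end{proof}

\subsection{Products with repeated noise}

Let $Z=(Z_1,Z_2)$ be a pair of $N\times N$ matrices with independent Gaussian entries of variance $1/N$.

\begin{lemma}\label{lem:wick}
For every $v\in\C^\Lambda$ and $\eps>0$,
$$\E\|F(S+\eps Z)v-F(S)v\|^2\le12\,\|v\|^2\Big(\E\{(1+12\eps^2)^{\mathcal I}\}-1\Big).$$
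\end{lemma}

\begin{proof}
Write $F(S+\eps Z)v=\sum_r\eps^rF^{(r)}$, where $F^{(r)}$ is homogeneous of degree $r$ in the entries of $Z$. These terms are orthogonal in mean square, because $e^{i\varphi}Z$ has the same law as $Z$.

Consider a set $\alpha$ of $r$ edges lying on an increasing path from $0$ to $x$. It is described by the directions $\tau_1,\dots,\tau_r\in\{1,2\}$ of these edges, and by the displacements $b_0,\dots,b_r\in\Z_{\ge0}^2$ before, between and after them. On a square, a product of $S_1$'s and $S_2$'s with total displacement $b$ equals $S_b$. Therefore
$$F^{(r)}=\sum_\alpha\mathbb P(\alpha\subset\gamma)\,Y_\alpha,\qquad Y_\alpha=S_{b_r}Z_{\tau_r}S_{b_{r-1}}\cdots Z_{\tau_1}S_{b_0}v.$$
We claim that for every $\alpha$,
\begin{equation}\label{row}
\sum_{\alpha'}\big|\E\{(Y_{\alpha'},Y_\alpha)\}\big|\le12^{r+1}\|v\|^2.
\end{equation}
Given (\ref{row}), the Schur test yields
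$$\E\|F^{(r)}\|^2\le12^{r+1}\|v\|^2\sum_\alpha\mathbb P(\alpha\subset\gamma)^2=12^{r+1}\|v\|^2\,\E\binom{\mathcal I}{r},$$
and summing over $r\ge1$ proves the lemma.

\emph{Pairings.} We expand the expectation in (\ref{row}) by Isserlis' theorem. A pairing is a permutation $\rho$ of $\{1,\dots,r\}$ that matches the $t$-th Gaussian factor of $Y_\alpha$ with the $\rho(t)$-th factor of $Y_{\alpha'}$. It requires $\tau'_{\rho(t)}=\tau_t$, identifies the row indices and the column indices of matched factors, and has weight $N^{-r}$.

Put $\rho(0)=0$ and $\rho(r+1)=r+1$. The row index of $S_{b_t}$ is identified with that of $S_{b'_{\rho(t+1)-1}}$. For $t\ge1$, its column index is identified with that of $S_{b'_{\rho(t)}}$. The sum over all indices thus factorizes over the cycles of the permutation
$$\pi(t)=\rho^{-1}\big(\rho(t+1)-1\big)$$
of $\{0,\dots,r\}$. Note that $\pi$ determines $\rho$, through $\rho^{-1}(0)=0$ and $\rho^{-1}(a+1)=\pi^{-1}(\rho^{-1}(a))+1$.

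A cycle $\mathsf c$ that does not contain $0$ contributes the trace of a product of the matrices $S_{b_t}$ and $S^*_{b'_{\rho(t)}}$ with $t\in\mathsf c$. This trace lies in $[0,N]$, and it vanishes unless
\begin{equation}\label{bal}
\sum_{t\in\mathsf c}b'_{\rho(t)}=\sum_{t\in\mathsf c}b_t.
\end{equation}
The cycle containing $0$ contributes $(v,Hv)$ for some contraction $H$. Since $\sum_tb_t=\sum_tb'_t$, it also satisfies (\ref{bal}) whenever all the other cycles do. The lengths of the cycles add up to $r+1$. Hence the pairing contributes at most $\|v\|^2\prod_{\mathsf c}N^{1-|\mathsf c|}$ in modulus, and only if (\ref{bal}) holds for every cycle.

\emph{Counting.} Fix $\alpha$ and $\rho$, so that $\tau'$ is determined. Put $\beta_t=(|b_t|_1+1)/(L+1)$, so that $\sum_t\beta_t=1$, and let $\beta(\mathsf c)=\sum_{t\in\mathsf c}\beta_t$. An integer $a\ge0$ is an ordered sum of $p$ nonnegative integers in $\binom{a+p-1}{p-1}$ ways. Applying this to both coordinates, we see that (\ref{bal}) has at most
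$$\bigg(\frac{((L+1)\beta(\mathsf c))^{|\mathsf c|-1}}{(|\mathsf c|-1)!}\bigg)^2$$
solutions.

We have $(L+1)^2\le4N$ and $\beta(\mathsf c)^2\le\beta(\mathsf c)$. Also, a set $\mathsf c$ supports $(|\mathsf c|-1)!$ cycles. Summing over all $\pi$, the left side of (\ref{row}) is therefore at most
$$\|v\|^2\sum_{\Pi}\prod_{\mathsf c\in\Pi}\frac{(4\beta(\mathsf c))^{|\mathsf c|-1}}{(|\mathsf c|-1)!},$$
where $\Pi$ runs over the partitions of $\{0,\dots,r\}$.

In each block choose a root $t(\mathsf c)$ at which $\beta_t$ is largest. Since $\beta(\mathsf c)\le|\mathsf c|\beta_{t(\mathsf c)}$ and $p^{p-1}/(p-1)!\le e^{p-1}$, the factor of the block is at most $(4e\beta_{t(\mathsf c)})^{|\mathsf c|-1}$. A partition is specified by stating, for each element, either that it is a root (weight $1$) or which element $t$ is its root (weight $4e\beta_t$). The sum over $\Pi$ is thus at most $(1+4e)^{r+1}\le12^{r+1}$. This proves (\ref{row}).
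\end{proof}

\subsection{Conclusion}

Let $\eps^2=N/(\mu^2n')\lesssim\ell^2N/(\mu^2n)$. Since $\err_x\le1$, we may assume $\eps\log N\le c$. In particular $n'\ge N$.

Write $\check y(r)=A\check s(r)$. The vectors $\check s(r)$ are jointly Gaussian. By (\ref{cov}),
$$\E\{\check s(r+h)\check s(r)^*\}=m(h)S_h\qquad\text{for }|h|_\infty\le\ell,$$
and the covariance vanishes at periodic distances larger than $\ell$. The triples $(\check s(r),\check s(r+\be_1),\check s(r+\be_2))$ with $r\in G\cup G'$ are therefore independent.

\emph{The corner.} Define $\eta$ as in (\ref{eta}), using the three matrices built from $G$. Integrating (\ref{bern}) gives $\E\{\eta^2\}\lesssim N/n'$. Hence $\eta\le c\mu$ outside an event of probability $O(\eps^2)$.

The matrix $S_1S_1^*+S_2S_2^*$ is diagonal, with entry $0$ at the corner and at least $1$ elsewhere. When $\eta\le c\mu$, (\ref{Rh}) shows that the least eigenvalue of $R_1R_1^*+R_2R_2^*$ is simple, and that $b$ is within $O(\eta/\mu)$ of a unimodular multiple of $Ue_0$. By (\ref{white}), the vector $v=A^{-1}\hat a_0$ then satisfies
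\begin{equation}\label{seed}
\|v-\theta e_0\|\lesssim\eta/\mu,\qquad|\theta|=1.
\end{equation}
It is independent of the triples indexed by $G'$.

\emph{The regression.} The residuals $\zeta_i(r)=\check s(r+\be_i)-m(\be_i)S_i\check s(r)$ are uncorrelated with $\check s(r)$, hence jointly independent of it. Each has covariance at most $I$, so the pair $(\zeta_1,\zeta_2)$ has covariance at most $2I$. With $\Sigma'=\frac1{n'}\sum_{r\in G'}\check s(r)\check s(r)^*$, we have exactly
$$X_i=m(\be_i)\,A(S_i+E_i)A^{-1},\qquad E_i=\frac1{m(\be_i)n'}\sum_{r\in G'}\zeta_i(r)\check s(r)^*\Sigma'^{-1}.$$

By (\ref{bern}), $\Sigma'\ge I/2$ outside an event of probability $O(\eps^2)$. Condition on values of $(\check s(r))_{r\in G'}$ for which this holds. Then $E=(E_1,E_2)$ is Gaussian, and for any matrices $H_1,H_2$,
$$\E\Big|\sum_i\tr(H_i^*E_i)\Big|^2\le\frac2{\mu^2n'^2}\sum_{i,r}\|H_i\Sigma'^{-1}\check s(r)\|^2=\frac{2}{\mu^2n'}\sum_i\tr(H_i\Sigma'^{-1}H_i^*)\le\frac{4\eps^2}N\sum_i\|H_i\|_F^2.$$
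We can thus add an independent Gaussian pair $E'$ so that $E+E'$ has the law of $2\eps Z$.

The entries of $F$ are holomorphic polynomials and $E'$ is circular, so $\E_{E'}\{F(S+E+E')\}=F(S+E)$. Jensen's inequality and Lemmas \ref{lem:path} and \ref{lem:wick} give, conditionally on $v$ as well,
\begin{equation}\label{prop}
\E\|F(S+E)v-F(S)v\|^2\lesssim\eps^2\log^2N\,\|v\|^2.
\end{equation}

\emph{The estimate.} Put $z=F(S+E)v$. Every word in $F$ has $k_i$ letters $i$, so $\tilde a=m(\be_1)^{k_1}m(\be_2)^{k_2}Az$. Thus $A^{-1}\hat a_x$ equals $z/\|Bz\|$ up to a phase, and $\|Bz\|=(1+O(\eta))\|z\|$. Since $F(S)e_0=e_x$ and $\|F(S)\|\le1$,
$$\err_x\lesssim\|z-\theta e_x\|+\eta\le\|z-F(S)v\|+\|v-\theta e_0\|+\eta.$$
By (\ref{seed}), (\ref{prop}) and the bounds on the two exceptional events, $\E\{\err_x^2\}\lesssim\eps^2\log^2N$. \qed

\section{Proof of Theorem \ref{th:low}}

\subsection{Integration by parts on the unitary group}

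Draw $A$ from the Haar measure. Let $\hat a$ be the estimator normalized to unit length, chosen arbitrarily if the estimator vanishes. Put $v=A^*\hat a$. Then $\err_x^2\ge1-|v_x|^2$, so it suffices to bound from below
$$\delta=\E\{1-|v_x|^2\}=\sum_{x'\ne x}\E|v_{x'}|^2.$$

For skew-Hermitian $K$, let $\partial_K$ be the derivative at $t=0$ along $Ae^{tK}$, with the data held fixed. Extend it to all matrices $K$ by complex linearity. We have $\partial_K(vv^*)=[vv^*,K]$ and $\partial_KC(u)=A[K,M_u]A^*$.

Let $p_A$ be the density of the data. For a standard Gaussian vector $\zeta$, the variance of $\zeta^*H\zeta$ is $\|H\|_F^2$. Using $M_u\ge I/2$ and Parseval's identity, we obtain
$$\E|\partial_K\log p_A|^2=\sum_u\big\|M_u^{-1/2}[K,M_u]M_u^{-1/2}\big\|_F^2\le4n\,\mathcal E(K),$$
where $\mathcal E(K)=\sum_h|m(h)|^2\|[K,S_h]\|_F^2$.

Fix $x'=x+k\ne x$ in $\Lambda$, and a function $\phi$ supported in $\Lambda\cap(\Lambda-k)$ with $\phi(x)=1$. Take $K=K_{x'}=\sum_z\phi(z)e_ze_{z+k}^*$. The $(x,x')$ entry of $[vv^*,K]$ is $|v_x|^2-|v_{x'}|^2$. Invariance of the Haar measure gives
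$$\E\{|v_x|^2-|v_{x'}|^2\}=-\E\{v_x\overline{v_{x'}}\,\partial_K\log p_A\}.$$
If $\delta\le1/4$, the left side is at least $1/2$. The Cauchy--Schwarz inequality then gives $1/4\le4n\mathcal E(K)\,\E|v_{x'}|^2$. Summing over $x'$, we find in all cases
\begin{equation}\label{res}
\delta\ge\min\Big\{\frac14,\ \frac1{16n}\sum_{x'\ne x}\frac1{\mathcal E(K_{x'})}\Big\}.
\end{equation}

\subsection{Conclusion}

Let $\phi$ be the indicator of $\{x\}$. For $h\ne0$, the commutator $[K,S_h]=e_xe_{x'-h}^*-e_{x+h}e_{x'}^*$ has two orthogonal terms, where $e_z=0$ for $z\notin\Lambda$. Hence $\mathcal E(K)\le2\kappa$, and (\ref{res}) gives the first bound.

In the square, there are $\gtrsim N$ points $x'\neq x$ at distance at least $P/4$ from $\Z^2\setminus\Lambda$. For them we may take
$$\phi(z)=\max\Big\{0,\ 1-\frac{\log(1+|z-x|)}{\log(1+P/4)}\Big\}.$$
The matrix $[K,S_h]$ is the restriction to $\Lambda\times\Lambda$ of the matrix $\sum_{z\in\Z^2}(\phi(z+h)-\phi(z))e_{z+h}e^*_{z+k}$ on $\Z^2$. Moreover,
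$$\sum_z|\phi(z+\be_i)-\phi(z)|^2\lesssim\frac1{\log^2N}\sum_{|z|\le P}\frac1{(1+|z|)^2}\lesssim\frac1{\log N}.$$
By the triangle inequality, $\|[K,S_h]\|_F^2\lesssim|h|^2/\log N$. Thus $\mathcal E(K)\lesssim\kappa_2/\log N$, and (\ref{res}) gives the second bound. \qed

\section{Proof of Theorem \ref{th:screens}}

The propagator acts continuously on smooth functions with bounded derivatives, and
$$\mathcal P_z\big(e^{-iu\cdot(\cdot)}f\big)(r)=e^{-iu\cdot r-iz|u|^2/2}(\mathcal P_zf)(r+zu).$$
Up to a phase that cancels in $y(u)y(u)^*$, we therefore have $\mathcal G(u;x)=e^{-iu\cdot x}g(u,x)$. Here $g(u,\cdot)$ is the field produced by a normally incident plane wave crossing the translated screens $t_j(\cdot+z_ju)$.

Free propagation preserves a stationary two-point function, and each independent screen multiplies it by its own. Hence $\E\{g(u,x)\overline{g(u,x')}\}=m(x-x')$. The $(x,x')$ entry of $A^{-1}\hat C_hA^{-*}$ is
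\begin{equation}\label{entry}
\int\chi(u)g(u,x)\overline{g(u,x')}\,du,\qquad\chi(u)=(2\pi)^{-2}e^{iu\cdot(h-x+x')}\mathbf 1_{[-\pi,\pi)^2}(u),
\end{equation}
and its mean is $m(h)(S_h)_{xx'}$. It remains to bound its variance.

Expand $\E\{t_j(r_1)\overline{t_j(r_2)}\,\overline{t_j(r_3)}t_j(r_4)\}$ in cumulants, as a sum over the partitions $\Pi$ of $\{1,2,3,4\}$. A cumulant of order at least two is a smooth compactly supported function of the differences of its arguments. The term $\Pi$ is therefore
$$\int e^{i(p_1\cdot r_1-p_2\cdot r_2-p_3\cdot r_3+p_4\cdot r_4)}\,d\varsigma_{j,\Pi}(p).$$
The finite measure $\varsigma_{j,\Pi}$ has a Schwartz density on the subspace where the signed sum of the $p_i$ over each block vanishes.

On this subspace put $k_j=p_1-p_2=p_3-p_4$. Call $\Pi$ \emph{connecting} if one of its blocks meets both $\{1,2\}$ and $\{3,4\}$. In that case $p\mapsto k_j$ maps the subspace onto $\R^2$, so the image of $|\varsigma_{j,\Pi}|$ has a bounded density.

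The propagators multiply each Fourier component by a phase independent of $u$ and $u'$. The translation of screen $j$ multiplies it by $e^{iz_jk_j\cdot(u-u')}$. Thus
$$\E\{g(u,x)\overline{g(u,x')}\,\overline{g(u',x)}g(u',x')\}=\sum_{\Pi_1,\dots,\Pi_{n_s}}\int e^{i\Phi}e^{i(u-u')\cdot\sum_jz_jk_j}\prod_jd\varsigma_{j,\Pi_j},$$
with $\Phi$ real and independent of $u,u'$. The terms with no connecting partition are those obtained when the two pairs of fields cross independent media. They add up to $|m(x-x')|^2$.

Let $\hat\chi(k)=\int\chi(u)e^{iu\cdot k}du$. Each remaining term contributes to the variance of (\ref{entry}) at most
$$\int\Big|\hat\chi\Big(\sum_jz_jk_j\Big)\Big|^2\prod_jd|\varsigma_{j,\Pi_j}|.$$
Integrate first over a screen $j$ with a connecting partition. By the bounded density and Plancherel's identity, the result is at most a constant times $\|\chi\|_{L^2}^2/z_j^2\le1/z_1^2$. The other measures are finite. The variance of (\ref{entry}) is hence at most $z_1^{-2}$ times a constant that depends only on the screens.

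Bounding $\eta^2$ by the sum of the squared deviations of the $(2\ell+1)^2N^2$ entries proves the first claim. The second follows from Markov's inequality and Theorem \ref{th:stab}. \qed

\end{document}
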